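# A SHORT PROOF OF THE OPTIMAL RATE OF CONVERGENCE OF KOHLER'S ADAPTIVE SMOOTHING SPLINE ESTIMATE

Claude

*Autonomous unpublished manuscript*

Kohler (2000) introduced a truncated smoothing spline estimate whose order and smoothing parameter are selected by a complexity penalty. His theorem concerns i.i.d. data with bounded responses and an arbitrary design distribution on $[0,1]$. It states that the expected $L_2$ error is $O(J^{2/(2k+1)}n^{-2k/(2k+1)})$ whenever the $k$th derivative of the regression function has $L_2$ norm $J\in[1,\infty)$ and $k$ is one of the candidate orders.

We give an elementary proof of this theorem, in which one Gaussian integral replaces entropy bounds, chaining, peeling and the comparison of empirical and theoretical norms. The proof needs only an explicit condition on the penalty constant, which is implied by the original condition. As in the original proof, the constant in the error bound depends on the design distribution, and the logarithm defining the parameter grid is read to base 2. We show that the statement fails if the natural logarithm is used instead.

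*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Smoothing splines, random design, adaptation, rate of convergence, method of mixtures.

## 1 Introduction

**1.1 Scope of this article.** Rates of convergence that need no regularity of the design apply equally to discrete, continuous and mixed covariates. For estimates with data-dependent parameters, such rates are usually derived from empirical process theory. This article shows that the main theorem of Kohler (2000) can be proved without that theory.

**1.2 The regression problem.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with $X\in[0,1]$ and $|Y|\le L$ a.s. for a known $L>0$. These assumptions hold throughout. Write $\mu$ for the distribution of $X$ and $m(x)=E(Y|X=x)$. An estimate $m_n$ is judged by
$$\int|m_n(x)-m(x)|^2\mu(dx),$$
which is the excess of its mean squared prediction error over that of $m$. For regression functions with $k$ derivatives the optimal rate is $n^{-2k/(2k+1)}$ (Stone (1982)).

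**1.3 Adaptive smoothing splines.** Kohler, Krzyżak and Schäfer (2002) reach this rate up to a logarithmic factor, without regularity of the design and without knowledge of the smoothness. Kohler (2000) removes the factor by changing the penalty. His proof uses:

- the entropy bound of Birman and Solomjak (1967);
- a peeling argument comparing empirical and theoretical norms;
- repeated applications of a maximal inequality derived from van de Geer (1990);
- a supremum norm bound following Mammen and van de Geer (1997).

**1.4 Further results.** Steinwart, Hush and Scovel (2009) prove an oracle inequality and optimal rates for truncated regularized least squares estimates in kernel spaces, also by empirical process methods. Elementary exchangeability proofs are known for ridge regression (Mourtada and Rosasco (2022)) and for truncated linear least squares (Mourtada, Vaškevičius and Zhivotovskiy (2021)). These two proofs bound the expected error for a fixed parameter or a fixed linear space. They do not cover a penalized selection made on the same sample.

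**1.5 What is new in this article?** We derive the theorem from one uniform inequality (Lemma 1), which bounds the error of every truncated Sobolev function by eight times its centered selection criterion. The same inequality controls the roughness of the smoothing spline.

To prove it, we observe that the truncated squared loss, although neither convex nor differentiable, becomes concave when $t^2$ is subtracted. Hence the process we have to bound cannot have narrow peaks, and the supremum of its exponential is controlled by the integral. The expectation of this integral involves only one function at a time.

**1.6 Origin of the tools.** Integrating an exponential moment bound over the parameter is the method of mixtures (see de la Peña, Klass and Lai (2004)). It also underlies PAC-Bayesian risk bounds such as those of Zhang (2006) and Audibert and Catoni (2011).

The closest antecedents of our Lemma 3 are the regret bounds of Kakade and Ng (2004) and Seeger, Kakade and Foster (2008). There a Gaussian perturbation and a bound on the second derivative of the loss produce a determinant. For a recent use of smoothness to obtain PAC-Bayesian bounds for deterministic predictors, see Lemire Paquin, Chaib-Draa and Giguère (2026). Our Lemma 2 is a version of the supremum norm bound mentioned in 1.3, proved here by interpolation. No result of these papers is used below.

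**1.7 Notation.** $W_k$ is the space of functions on $[0,1]$ with absolutely continuous derivatives of orders $0,\dots,k-1$ and
$$J_k^2(f)=\int_0^1|f^{(k)}(x)|^2dx<\infty .$$
Put $T_Lt=\max\{-L,\min\{t,L\}\}$. We write $\|f\|_\infty$ for the supremum norm on $[0,1]$, $|\theta|$ for the Euclidean norm, and
$$\|f\|^2=\int f^2d\mu,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf(X_i)^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2 .$$
Since $|Y_i|\le L$, we have $R_n(T_Lf)\le R_n(f)$.

**1.8 Outline.** Section 2 recalls the estimate and Section 3 states the theorem. Section 4 deduces it from two lemmas, which are proved in Sections 5 and 6. The appendix compares our formulation with the original one and is not needed for the proof.

## 2 Definition of the estimate

For $k\in\mathbb N$ and $\lambda>0$, let $\tilde m_{n,(k,\lambda)}$ be a minimizer over $f\in W_k$ of
$$R_n(f)+\lambda^2J_k^2(f). \tag{1}$$
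Comparison with $f=0$ shows that $R_n(\tilde m_{n,(k,\lambda)})\le L^2$.

Fix $K_{max}\in\mathbb N$ and $c_1>0$, and put
$$pen_n(f,k,\lambda)=\lambda^2\big(1+J_k^2(f)+\|f\|_\infty^2\big)+\frac{c_1}{n\lambda^{1/k}},$$
$$\Lambda_n=\big\{2^{l/2}:\ l\in\mathbb Z,\ |l|\le\lceil\log_2n\rceil\big\},\qquad \mathcal P_n=\{1,\dots,K_{max}\}\times\Lambda_n .$$
The selection criterion is $R_n(T_Lf)+pen_n(f,k,\lambda)$. Subtracting $R_n(m)$ does not change its minimizers, so we work with
$$C_n(f,k,\lambda)=\Delta_n(f)+pen_n(f,k,\lambda),\qquad\text{where }\Delta_n(f)=R_n(T_Lf)-R_n(m).$$
Let $(k^*,\lambda^*)$ minimize $C_n(\tilde m_{n,(k,\lambda)},k,\lambda)$ over $\mathcal P_n$. Kohler's estimate is
$$m_n=T_L\tilde m_{n,(k^*,\lambda^*)} .$$
Whenever a minimizer is not unique, any measurable choice is allowed.

## 3 Main result

**Theorem 1.** *Let $L>0$, $K_{max}\in\mathbb N$ and $c_1\ge5K_{max}L^2$. Assume that $X\in[0,1]$ and $|Y|\le L$ a.s., and that $m\in W_k$ with $J_k(m)\ge1$ for some $k\in\{1,\dots,K_{max}\}$. Then for all $n\ge J_k(m)^{4k}$*
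$$E\int|m_n(x)-m(x)|^2\mu(dx)\le c\,J_k(m)^{2/(2k+1)}\,n^{-2k/(2k+1)},$$
*where $c$ depends only on $K_{max}$, $L$, $c_1$ and $\mu$.*

**Remark 1.** Kohler's condition on $c_1$ involves unspecified constants from an entropy bound and a maximal inequality. Every $c_1$ that he admits satisfies $c_1\ge5K_{max}L^2$; see Appendix A. The constant in his error bound also depends on $\mu$; see his Lemma 3.

**Remark 2.** The grid in Kohler (2000) is printed with $\lceil\log(n)\rceil$, and $\log$ is declared there to be the natural logarithm. His proof, however, uses grid points of order $n^{-k/(2k+1)}$. The natural logarithm does not provide these for $k\ge2$, whereas base 2 provides them for every $k$. Appendix B shows that the theorem is false with the natural logarithm, so a correction of this kind is necessary.

## 4 Proof of Theorem 1

The first lemma says that the criterion is an upper bound for the error.

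**Lemma 1.** *Let $k\in\mathbb N$ and $c_1\ge5kL^2$. There is a constant $c_2$, depending only on $k$ and $L$, such that for each $n$ and each $\lambda>0$, outside an event of probability at most $c_2/n^2$,*
$$\|T_Lf-m\|^2\le8\,C_n(f,k,\lambda)\qquad\text{for all }f\in W_k. \tag{2}$$

The second lemma deals with the supremum norm in the penalty. Let $s\in\mathbb N\cup\{\infty\}$ be the number of points in the support of $\mu$.

**Lemma 2.** *Let $q\in\mathbb N$ with $q\le s$. There is a constant $c_3$, depending only on $q$, $L$ and $\mu$, such that outside an event of probability at most $c_3/n$,*
$$\|f\|_\infty^2\le c_3\big(1+J_q^2(f)\big)\qquad\text{for all }f\in W_q\text{ with }R_n(f)\le L^2. \tag{3}$$

In this section $c$ and $n_0$ denote constants that depend only on $K_{max}$, $L$, $c_1$ and $\mu$; the value of $c$ may change at each occurrence. Put $J=J_k(m)$ and
$$r_n=J^{2/(2k+1)}n^{-2k/(2k+1)} .$$
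We have $r_n\ge1/n$ and $\|m_n-m\|^2\le4L^2$. It therefore suffices to prove, for $n\ge n_0$, that $\|m_n-m\|^2\le c\,r_n$ outside an event of probability at most $c/n$.

For each $t\in[n^{-1/2},1]$ the grid $\Lambda_n$ meets $[t,\sqrt2\,t]$. Since $n\ge J^{4k}$, this applies to $t=(nJ^2)^{-k/(2k+1)}$ and gives $\lambda\in\Lambda_n$ with
$$\lambda^2(1+J^2)\le4r_n,\qquad \frac1{n\lambda^{1/k}}\le r_n. \tag{4}$$
Let $q=\min\{k,s\}$, take $c_3$ from Lemma 2, and set $\rho=\lambda/\sqrt{2+2c_3}$. Outside an event of probability at most $c/n$, inequality (3) holds, and (2) holds for every pair in $\mathcal P_n$ and for the pair $(k,\rho)$. From now on we assume these inequalities.

*Case 1: $s\ge k$.* Let $f=\tilde m_{n,(k,\lambda)}$ and $H=1+J_k^2(f)$. By (3), $\|f\|_\infty^2\le c_3H$. Comparing $f$ with $m$ in (1) gives
$$\Delta_n(f)+\lambda^2H\le\lambda^2(1+J^2)\le4r_n. \tag{5}$$
By (2) for the pair $(k,\rho)$, followed by (4) and (5),
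$$0\le C_n(f,k,\rho)\le\Delta_n(f)+\tfrac12\lambda^2H+c\,r_n\le c\,r_n-\tfrac12\lambda^2H .$$
Thus $\lambda^2H\le c\,r_n$. Now use (2) for the pair $(k^*,\lambda^*)$, the minimality of this pair, and (4) and (5):
$$\|m_n-m\|^2\le8\,C_n(f,k,\lambda)\le8\big(4r_n+c_3\lambda^2H+c_1r_n\big)\le c\,r_n .$$

*Case 2: $s<k$.* After discarding another event of probability at most $c/n$, all $s$ support points occur in the sample. Let $p$ be the polynomial of degree less than $s$ whose value at each support point is the average of the responses observed there. A function minimizes $R_n$ if and only if it agrees with $p$ on the support. Hence $\Delta_n(p)\le0$ and $\Delta_n(p)\le\Delta_n(g)$ for every $g$. By (3), $\|p\|_\infty^2\le c_3$.

For $l\ge s$ we have $J_l(p)=0$. So every $\tilde m_{n,(l,\nu)}$ agrees with $p$ on the support and has vanishing $l$th derivative. In particular $\tilde m_{n,(s,\nu)}=p$. A grid point $\nu$ within a factor $\sqrt2$ of $n^{-s/(2s+1)}$ gives
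$$C_n(p,s,\nu)\le\Delta_n(p)+c\,n^{-2s/(2s+1)} .$$
For $l<s$, on the other hand, all $g\in W_l$ and $\nu>0$ satisfy
$$C_n(g,l,\nu)\ge\Delta_n(p)+\nu^2+\frac{c_1}{n\nu^{1/l}}\ge\Delta_n(p)+\min\{1,c_1\}\,n^{-2l/(2l+1)} .$$
Consequently $k^*\ge s$ for $n\ge n_0$, and $m_n=T_Lp$ on the support. By (2) and (4),
$$\|m_n-m\|^2\le8\,C_n(p,k,\lambda)\le8\big((1+c_3)\lambda^2+c_1r_n\big)\le c\,r_n .\qquad\square$$

## 5 Proof of Lemma 1

We begin with a finite-dimensional statement. Put $\beta=n/(4L^2)$.

**Lemma 3.** *Let $\lambda>0$, let $\varphi_1,\dots,\varphi_d$ be bounded measurable functions on $[0,1]$, and for $\theta\in\mathbb R^d$ set*
$$f_\theta=\sum_{j=1}^d\theta_j\varphi_j,\qquad G(\theta)=\tfrac18\|T_Lf_\theta-m\|^2-\Delta_n(f_\theta)-\lambda^2|\theta|^2 .$$
*Then*
$$E\exp\Big(\beta\sup_\theta G(\theta)\Big)\le\prod_{j=1}^d\Big(1+\frac{5\|\varphi_j\|_\infty^2}{4\lambda^2}\Big)^{1/2}.$$

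**Proof.** The supremum is measurable because $G$ is continuous. Define
$$F(\theta)=\tfrac14\|T_Lf_\theta-m\|^2-\Delta_n(f_\theta)-\lambda^2|\theta|^2,\qquad I=\int_{\mathbb R^d}e^{\beta F(\theta)}d\theta .$$
We bound $I$ from above in expectation, and from below for every sample.

*Upper bound.* Fix $\theta$, and put $\eta=1/(4L^2)$ and $h=T_Lf_\theta(X)-m(X)$. Then $|h|\le2L$ a.s., and $n\Delta_n(f_\theta)$ is a sum of $n$ independent copies of
$$\xi=h^2-2h\,(Y-m(X)).$$
Since $|Y|\le L$, the lemma of Hoeffding (1963) gives $E[e^{t(Y-m(X))}|X]\le e^{t^2L^2/2}$ for all real $t$. Take $t=2\eta h$, and use $e^{-v}\le1-v/2$ for $0\le v\le1$:
$$Ee^{-\eta\xi}\le Ee^{-\eta h^2/2}\le1-\tfrac\eta4Eh^2\le\exp\big(-\tfrac\eta4\|T_Lf_\theta-m\|^2\big).$$
By independence, $Ee^{\beta F(\theta)}\le e^{-\beta\lambda^2|\theta|^2}$. Integration over $\theta$ yields
$$EI\le(\pi/\beta)^{d/2}\lambda^{-d}. \tag{6}$$

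*Lower bound.* Let $|y|\le L$. The continuous function $t\mapsto(T_Lt-y)^2-t^2$ has slope $-2y$ for $|t|<L$ and slope $-2t$ for $|t|>L$. This slope is nonincreasing, so the function is concave. Therefore
$$\tfrac12\big[(T_L(t+v)-y)^2+(T_L(t-v)-y)^2\big]\le(T_Lt-y)^2+v^2\qquad(t,v\in\mathbb R).$$
Averaging over the sample gives, for all $\theta,u\in\mathbb R^d$,
$$\tfrac12\big[\Delta_n(f_{\theta+u})+\Delta_n(f_{\theta-u})\big]\le\Delta_n(f_\theta)+\|f_u\|_n^2 .$$
Since $T_L$ is 1-Lipschitz, we also have
$$\|T_Lf_{\theta\pm u}-m\|^2\ge\tfrac12\|T_Lf_\theta-m\|^2-\|f_u\|^2 .$$
These two inequalities and the parallelogram identity imply
$$\tfrac12\big[F(\theta+u)+F(\theta-u)\big]\ge G(\theta)-u^TAu,$$
where $A$ is the positive definite matrix given by
$$u^TAu=\lambda^2|u|^2+\|f_u\|_n^2+\tfrac14\|f_u\|^2 .$$
By convexity of the exponential function, for every $\theta$,
$$I=\int\frac{e^{\beta F(\theta+u)}+e^{\beta F(\theta-u)}}2\,du\ \ge\ e^{\beta G(\theta)}\int e^{-\beta u^TAu}du\ =\ e^{\beta G(\theta)}\frac{(\pi/\beta)^{d/2}}{\sqrt{\det A}} . \tag{7}$$
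Hadamard's inequality gives the deterministic bound
$$\det A\le\prod_{j=1}^dA_{jj}\le\prod_{j=1}^d\big(\lambda^2+\tfrac54\|\varphi_j\|_\infty^2\big).$$
Insert this in (7), take the supremum over $\theta$ and then the expectation, and apply (6). $\square$

To deduce Lemma 1, we expand $f\in W_k$ in a series. For $j\ge1$ put
$$\psi_j(x)=\frac{2\cos(\pi jx-k\pi/2)}{(\pi j)^k},\qquad a_j=\int_0^1f^{(k)}(x)\cos(\pi jx)\,dx .$$
Then $\psi_j^{(k)}(x)=2\cos(\pi jx)$. The cosine expansion of $f^{(k)}$ in $L_2[0,1]$ therefore reads $f^{(k)}=\text{const}+\sum_ja_j\psi_j^{(k)}$, and $\sum_ja_j^2\le J_k^2(f)/2$.

By the Cauchy–Schwarz inequality, $\sum_j|a_j|\,\|\psi_j\|_\infty\le J_k(f)$. So $\sum_ja_j\psi_j$ converges uniformly, and $p=f-\sum_ja_j\psi_j$ satisfies $\|p\|_\infty\le\|f\|_\infty+J_k(f)$. The $k$th distributional derivative of $p$ is constant, so $p$ is a polynomial of degree at most $k$.

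By equivalence of norms in finite dimension, there is $B=B(k)$ such that the coefficient vector of any such polynomial has Euclidean norm at most $B\|p\|_\infty/2$. Let $\varphi_1,\varphi_2,\dots$ be the sequence $B,Bx,\dots,Bx^k,\psi_1,\psi_2,\dots$. We have shown that every $f\in W_k$ has a uniformly convergent expansion
$$f=\sum_j\theta_j\varphi_j,\qquad\sum_j\theta_j^2\le\tfrac14\|p\|_\infty^2+\tfrac12J_k^2(f)\le J_k^2(f)+\|f\|_\infty^2 .$$

Let $Z_d$ be the supremum of $G$ in Lemma 3 for $\varphi_1,\dots,\varphi_d$. The sequence $Z_d$ is nondecreasing; denote its limit by $Z$. Passing to the limit along the partial sums of the expansion gives
$$\tfrac18\|T_Lf-m\|^2\le\Delta_n(f)+\lambda^2\big(J_k^2(f)+\|f\|_\infty^2\big)+Z\qquad\text{for all }f\in W_k .$$
Thus (2) holds unless $Z>\lambda^2+c_1/(n\lambda^{1/k})$.

Put $z=\sqrt5\,\lambda^{-1/k}$. Euler's product for the hyperbolic sine gives
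$$\prod_{j\ge1}\Big(1+\frac5{\lambda^2(\pi j)^{2k}}\Big)\le\prod_{j\ge1}\Big(1+\frac{z^2}{\pi^2j^2}\Big)^k=\Big(\frac{\sinh z}z\Big)^k\le e^{kz}.$$
By Lemma 3 and monotone convergence, $Ee^{\beta Z}\le(1+2B/\lambda)^{k+1}e^{kz/2}$. Markov's inequality and $c_1\ge5kL^2$ now yield
$$P\Big[Z>\lambda^2+\frac{c_1}{n\lambda^{1/k}}\Big]\le\Big(1+\frac{2B}\lambda\Big)^{k+1}\exp\Big(-\Big(\frac54-\frac{\sqrt5}2\Big)k\lambda^{-1/k}-\frac{n\lambda^2}{4L^2}\Big).$$
Since $5/4-\sqrt5/2>1/8$, the right-hand side is at most a constant depending on $k$ times
$$\exp\big(-\lambda^{-1/k}/8-n\lambda^2/(4L^2)\big).$$
For every $\lambda>0$, either $\lambda^{-1/k}\ge n^{1/(3k)}$ or $n\lambda^2\ge n^{1/3}$. So the probability is at most $c_2/n^2$. $\square$

## 6 Proof of Lemma 2

Since $q\le s$, there are intervals $I_1,\dots,I_q\subseteq[0,1]$ and $\delta\in(0,1)$ such that $\mu(I_j)\ge2\delta$ for all $j$ and any two of the intervals are at distance at least $\delta$. By Chebyshev's inequality, outside an event of probability at most $2q/(\delta n)$, each $I_j$ contains $X_i$ for at least $\delta n$ indices $i$.

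Suppose this holds, and let $f\in W_q$ with $R_n(f)\le L^2$. Each $I_j$ then contains a design point $x_j$ with squared residual at most $L^2/\delta$, so that $|f(x_j)|\le2L/\delta$. Let $p$ be the polynomial of degree less than $q$ that interpolates $f$ at $x_1,\dots,x_q$. Lagrange's formula gives $\|p\|_\infty\le2qL\delta^{-q}$.

The function $g=f-p$ has $q$ distinct zeros. By Rolle's theorem each of $g,g',\dots,g^{(q-1)}$ has a zero, and hence $\|g^{(i)}\|_\infty\le\int_0^1|g^{(i+1)}(x)|dx$ for $0\le i<q$. Since $g^{(q)}=f^{(q)}$, it follows that $\|g\|_\infty\le J_q(f)$. Therefore
$$\|f\|_\infty\le2qL\delta^{-q}+J_q(f),$$
which implies (3). $\square$

## Appendix

### A The condition on $c_1$

Write $K=K_{max}$. Among the hypotheses of Kohler (2000) is $c_1\ge85c_5L^2$. The constant $c_5$ has the property that, for each $\delta>0$, the set
$$\{f\in W_K:\ \|f\|_\infty+J_K(f)\le1\}$$
can be covered by at most $\exp(c_5\delta^{-1/K})$ open supremum norm balls of radius $\delta$.

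This set contains the unit ball of the $K$-dimensional space of polynomials of degree less than $K$. By comparison of volumes, a maximal subset of that ball with mutual distances at least $1/2$ has at least $2^K$ points. An open ball of radius $1/4$ contains at most one of them. Hence $K\ln2\le4^{1/K}c_5\le4c_5$, and so $85c_5L^2\ge14KL^2\ge5KL^2$.

### B The base of the logarithm

Suppose that $\Lambda_n$ is defined with $\ln n$ in place of $\log_2n$. Let $L=1$ and $K_{max}=2$, and let $c_1>0$ be arbitrary. Take $X$ uniform on $[0,1]$ and $Y=m(X)$, where
$$m(x)=-\sum_{i\ge1}\frac2i\,\frac{\cos(2^i\pi x)}{(2^i\pi)^2}.$$
Then $\|m\|_\infty<1$ and $J_2^2(m)=\pi^2/3$. We show that $E\|m_n-m\|^2$ is not $O(n^{-4/5})$. We work on the event where (3) holds with $q=2$, whose probability tends to one. Here $c$ denotes constants independent of $n$.

Put $a=\ln2\in(2/3,\,7/10)$. The square of the smallest grid point lies in $[n^{-a}/2,\,n^{-a}]$. By (1), each $f=\tilde m_{n,(2,\lambda)}$ satisfies
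$$\|f-m\|_n^2+\lambda^2J_2^2(f)\le\lambda^2J_2^2(m),$$
so $J_2(f)\le c$ and, by (3), $\|f\|_\infty\le c$. The criterion for order 2 at the smallest grid point is thus at most $cn^{-a}$. For order 1 the criterion is always at least $\min\{1,c_1\}n^{-2/3}$. Hence, for large $n$,
$$k^*=2,\qquad n^{-a}/2\le(\lambda^*)^2\le cn^{-a}.$$

Let $h=\tilde m_{n,(2,\lambda^*)}-m$. Then $\|h\|_n\le c\lambda^*$ and $\|h'\|_\infty\le2\|h\|_\infty+J_2(h)\le c$. Let $D_n=O_P(n^{-1/2})$ be the Kolmogorov distance between the empirical distribution of the design and $\mu$. Integration by parts gives $\big|\|h\|_n^2-\|h\|^2\big|\le cD_n\|h\|$, and hence
$$\big|\|h\|_n-\|h\|\big|\le cD_n .$$
So $\|h\|\to0$ in probability, and the bound on $h'$ gives $\|h\|_\infty\to0$ in probability. With probability tending to one, truncation therefore has no effect and $h=m_n-m$. If the rate $n^{-4/5}$ held, we would obtain
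$$\|h\|+\|h\|_n=O_P(n^{-2/5}). \tag{8}$$

Choose $j=2^i$ with $n^{a/4}\le j<2n^{a/4}$, and let $w(x)=\cos(\pi jx)-\cos(3\pi jx)$. Both $w$ and $w'$ vanish at 0 and 1, and $w=g''$ for a function $g$ with $\|g\|_\infty\le j^{-2}$. Differentiating (1) at its minimizer in the direction $g$ gives
$$(\lambda^*)^2\int_0^1(m+h)''w\,dx=-\frac1n\sum_{l=1}^nh(X_l)g(X_l).$$
We have $\int_0^1m''w\,dx=1/i$ and $\int_0^1h''w\,dx=\int_0^1hw''\,dx$. Thus (8) would imply
$$\frac1i\le\frac{\|h\|_n}{(\lambda^*)^2j^2}+cj^2\|h\|\le cn^{a/2}\big(\|h\|_n+\|h\|\big)=O_P(n^{-1/20}).$$
This contradicts $i=O(\ln n)$. $\square$
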